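# Online Budget-Feasible Mechanisms for Subadditive Valuations with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online budget-feasible procurement for an auctioneer whose valuation is subadditive and is accessed only through value queries, which may involve agents who have not yet arrived. With $n$ agents, every polynomial-time algorithm has approximation ratio $\Omega(\sqrt{n/\log n})$, even offline and even if the optimal value is predicted. We show that a prediction of the optimal *set* reduces the ratio to a small constant. Our main mechanism is universally truthful and budget-feasible, runs in polynomial time, and is $(4+\varepsilon)$-consistent for every subadditive valuation and every arrival order. For monotone valuations, posted prices approach the optimal consistency of $2$ in two settings: large markets with any order, and arbitrary markets in which the order is known and the predicted set leaves a fixed fraction of the budget unused. For XOS valuations in large markets they approach the optimal $e/(e-1)$. Finally, we determine how much has to be predicted. For monotone subadditive valuations and $\Omega(\log n)\le b\le n$, the best polynomial-time consistency obtainable from any $b$-bit prediction is $\Theta(\sqrt{n/b})$.

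## 1 Introduction

A buyer who hires workers on a platform must often answer each applicant immediately, without knowing what the applicants truly cost and without exceeding a budget. Budget-feasible mechanism design (Singer, 2010) asks how much value such a buyer can secure truthfully. For submodular valuations, constant ratios are known both offline and in random order. For the wider classes of XOS and subadditive valuations, the constant-factor mechanisms we are aware of are offline and use either demand queries or exponential time.

Amanatidis et al. (2025) introduced predictions to this problem. Given a prediction of the optimal value, their random-order mechanisms have consistency as low as $6$ for monotone and $19$ for non-monotone submodular valuations. They also prove that no mechanism has consistency below $2$, even offline and with a prediction of the optimal set. They ask what can be done online with a predicted set, and whether predictions can yield a constant for subadditive valuations. We address both questions, keeping their standard of efficiency: polynomial time with a value oracle.

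A predicted set makes the algorithmic problem trivial, but it leaves the buyer with the problem of *paying*. She knows that the set is affordable, yet she does not know how its cost is divided among its members. This pricing problem is also the central step in the offline mechanisms for subadditive valuations. Neogi et al. (2024) solve it within a factor of $2$ by an exponentially large linear program. Neogi et al. (2025) solve it in polynomial time with demand queries, losing a factor $O(\log\log n)$ in both value and budget. We solve it within a constant factor online, with value queries alone.

**Our Contribution.** All our mechanisms are universally truthful, individually rational and budget-feasible, and run in polynomial time.

- In Section 3 we give a $(4+\varepsilon)$-consistent mechanism for all subadditive valuations, monotone or not, under an unknown adversarial order. For monotone valuations it can be combined with $O(\sqrt n)$ robustness. A variant is $O(C)$-approximate with respect to any predicted set whose cost is at most a known multiple $C\ge1$ of the budget.

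- In Section 4 we obtain half of the predicted value for monotone subadditive valuations. This requires that the order is known, which includes the offline problem, and that the predicted set costs at most $(1-\varepsilon)B$ for a fixed $\varepsilon>0$.

- In Section 5 we treat large markets with an unknown order. For every monotone valuation, we nearly obtain the expected value of a random $(1-1/e)$-sample of the predicted set. The consistency tends to $e/(e-1)$ for XOS valuations and to $2$ for subadditive ones.

- In Section 6 we show that a suitable $b$-bit prediction gives consistency $O(\sqrt{n/b})$ for monotone subadditive valuations, when $\Omega(\log n)\le b\le n$.

- In Section 7 we prove lower bounds matching Sections 4–6 (for Section 4, as $\varepsilon\to0$). In particular, constant consistency in polynomial time requires $\Omega(n)$ predicted bits, and predicting the optimal value does not help.

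Our mechanisms do not try to find out what each agent contributes to the predicted set. They imagine that the remaining agents will be hired by coin flips, and they price an agent by her effect on the probability that this random completion succeeds. An agent can lower this probability only by refusing a price, and the refused prices add up to less than the budget.

We query the valuation on agents who have not yet arrived. The model of Amanatidis et al. (2025) allows such queries, but their mechanisms do not need them and use a weaker prediction. Their constants are therefore not directly comparable to ours.

**Related Work.** Dobzinski et al. (2011) began the study of subadditive valuations in this model, and Bei et al. (2017) proved that a constant-factor offline mechanism exists. For additive valuations the optimal randomized ratio is $2$ (Gravin et al., 2020). In large markets it is $e/(e-1)$ (Anari et al., 2014), and Section 5 uses a logarithmic allocation rule of the kind introduced there.

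The online problem was studied by Badanidiyuru et al. (2012) and by Amanatidis et al. (2022), from whom we take the device of building two solutions and committing to one of them in advance. Charalampopoulos et al. (2026) give constant-competitive posted prices for submodular valuations. They also prove an $\Omega(\log n/(\log\log n)^2)$ lower bound for XOS valuations that are revealed only as agents arrive. Mechanism design with predictions goes back to Agrawal et al. (2022) and Xu and Lu (2022). Predictions of the output were studied by Christodoulou et al. (2024).

Our prices are inspired by bidding games. Lazarus et al. (1999) showed that games in which each move is auctioned are governed by games in which a coin decides who moves; see also Peres et al. (2007). They also introduced the *poorman* variant, in which the winning bid is paid to a bank, and the recursion in Section 4 is theirs. To approximate it on an exponentially large game tree, we use an optimal stopping method of Chen and Goldberg (2018). The valuation in Theorem 7.1 is a standard hidden-set construction (Mirrokni et al., 2008; Singer, 2010).

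## 2 Preliminaries

There is a set $N=[n]$ of agents and a budget $B$, normalized to $1$ except in Section 7. Agent $j$ has a private cost $c_j\in[0,B]$, and $c(S)=\sum_{j\in S}c_j$. The valuation $v:2^N\to\mathbb R_{\ge0}$ has $v(\emptyset)=0$, and a value query returns $v(S)$ for any $S\subseteq N$. It is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$, and *XOS* if it is a maximum of non-negative additive functions. We write $S^*$ for a set of maximum value subject to $c(S)\le B$.

**Mechanism Design.** Agents arrive one at a time, in an arbitrary order that is fixed in advance and is unknown unless stated otherwise. Our guarantees therefore also hold in the random order model. When an agent arrives she reports a cost, and the mechanism irrevocably decides whether to hire her and what to pay her.

We require a probability distribution over deterministic mechanisms that are truthful, individually rational and budget-feasible. Such a mechanism is called *universally truthful*. A *posted-price* mechanism either skips the arriving agent $j$ or offers her a price $p$, which she accepts exactly when $c_j\le p$.

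**Predictions.** Except in Section 6 and Theorem 7.1, the prediction is a set $\hat S\subseteq N$. A mechanism is *$\alpha$-consistent* if its expected value is at least $v(S^*)/\alpha$ whenever $\hat S$ is optimal. It is *$\rho$-robust* if its expected value is at least $v(S^*)/\rho$ for every prediction. Our guarantees are stated relative to $v(\hat S)$, so they also cover predictions that are affordable but suboptimal.

**Random completions.** Mechanisms that follow the prediction ignore agents outside $\hat S$. A *state* $s=(A,U)$ consists of the set $A$ selected so far and the set $U$ of predicted agents yet to arrive. The initial state is $s_0=(\emptyset,\hat S)$. When $j\in U$ arrives, the next state is
$$s^+=(A\cup\{j\},\,U\setminus\{j\})\qquad\text{or}\qquad s^-=(A,\,U\setminus\{j\}).$$
Let $U(g)$ contain each member of $U$ independently with probability $g$. Given a family $\mathcal F$ of *winning* sets, define
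$$u_g(s)=\Pr[A\cup U(g)\in\mathcal F],\qquad\text{so that}\qquad u_g(s)=g\,u_g(s^+)+(1-g)\,u_g(s^-).$$

We estimate such expectations by sampling. We draw $\mathrm{poly}(n,1/\zeta,\log(1/\delta))$ copies of $N(g)$ at the start and use them to complete every state. There are $2^{O(n)}$ states. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all estimates at all states have error at most $\zeta$. In the analyses we fix samples with this property. Estimates are clipped to their natural ranges, and an offer that exceeds the available money is never made.

## 3 A Random-Completion Mechanism

We begin with a posted-price routine that works for any family $\mathcal F$.

> **Mechanism 1** (density $g\in(0,1)$, accuracy $\zeta$, a starting state, and a purse containing $f\le1$).
>
> For each arriving agent $j$:
> 1. Compute an estimate $\tilde\Delta$ of $\Delta=u_g(s^+)-u_g(s^-)$ with error at most $\zeta$.
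> 2. If $\tilde\Delta\le0$, skip $j$. Otherwise offer her $(1-g)\tilde\Delta f$, and deduct this amount from $f$ if she accepts.

Our main mechanism simulates a run with two purses, each holding one budget. Only the agents charged to one of them, chosen beforehand, are really hired. In the simulation, an agent accepts if her report is at most the price.

> **Mechanism 2.** Let $\mathcal F=\{A:v(A)\ge v(\hat S)/2\}$, $\kappa=1/(20n)$ and $\zeta=\kappa^2/(200n)$. Start with two purses containing $1$ each, and let $f$ be their current total. Choose one purse uniformly at random to be real.
>
> For each arriving agent $j$:
> 1. Estimate $u_{1/2}(s^+)$ and $u_{1/2}(s^-)$ by $\tilde u^+$ and $\tilde u^-$, with error at most $\zeta$. Set $\tilde d=(\tilde u^+-\tilde u^-)/2$ and $\tilde q=1-\tilde u^+$.
> 2. *(Switch.)* If $\tilde q\le\kappa$ and $f\ge2-\kappa$, select $j$ at price $1$ from the second purse. Handle all later agents by Mechanism 1, started at $s^+$ with the first purse, density $\frac12-\frac1{4n}$ and accuracy $\zeta$.
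> 3. Otherwise, skip $j$ if $\tilde d\le0$. If $\tilde d>0$, offer her $\tilde d\,(1+\tilde q/2)f$, from the first purse if it suffices and from the second if not.
>
> A selected agent is hired and paid if she is charged to the real purse.

**Lemma 3.1.** *Mechanisms 1 and 2 are universally truthful, budget-feasible and individually rational.*

*Proof.* Fix the random bits. An agent's price and purse are determined before she reports. She is hired at that price exactly when the purse is real and her report does not exceed the price. This gives truthfulness and individual rationality, and the same argument covers all later mechanisms.

Mechanism 1 never offers more than $f$. In step 3 of Mechanism 2 we have $\tilde d\le(1-\tilde q)/2$, so the price is at most $f/2$ and one of the purses can pay it. At a switch, at most $\kappa$ has been spent in total, so the second purse is still full. ∎

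The main result of this section is the following.

**Theorem 3.2.** *Let $v$ be subadditive, not necessarily monotone, and let $c(\hat S)\le B$. For every arrival order, Mechanism 2 has expected value at least $(1-\delta)\,v(\hat S)/4$. It runs in time polynomial in $n$ and $\log(1/\delta)$.*

We first analyze Mechanism 1.

**Lemma 3.3.** *Suppose Mechanism 1 starts at $s=(A,U)$ with purse $f$, and that*
$$\frac{1-g}{g}\,f\,u_g(s)\ \ge\ c(U)+\sigma$$
*for some $\sigma>0$. If $\zeta\le g\sigma/n$, then it ends with a winning set.*

*Proof.* We track the product $fu$, where $u=u_g(s)$ at the current state. Recall that $u_g(s^+)=u+(1-g)\Delta\le1$ and $u_g(s^-)=u-g\Delta$.

If $j$ accepts the price $p=(1-g)\tilde\Delta f$, the new product is
$$(f-p)\,u_g(s^+)\ \ge\ fu+(1-g)\Delta f-p\ \ge\ fu-\zeta .$$
If she refuses, then $p<c_j$, and the new product is
$$fu-g\Delta f\ \ge\ fu-\frac g{1-g}\,c_j-\zeta .$$
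If she is skipped, then $\Delta\le\zeta$, and the product falls by at most $\zeta$.

The final product is therefore at least $\frac g{1-g}\sigma-n\zeta>0$. At the end $u\in\{0,1\}$, so $u=1$. ∎

*Proof of Theorem 3.2.* Let $A_1$ and $A_2$ be the sets charged to the two purses. They do not depend on which purse is real. We show that $A_1\cup A_2$ is winning. The expected value is then
$$\tfrac12\big(v(A_1)+v(A_2)\big)\ \ge\ \tfrac12\,v(A_1\cup A_2)\ \ge\ \tfrac14\,v(\hat S).$$

Write $u=u_{1/2}(s)$, $d=(u_{1/2}(s^+)-u_{1/2}(s^-))/2$ and $q=1-u_{1/2}(s^+)$.

**Case 1: A switch occurs.** At the switch, $q\le2\kappa$. Changing the density from $\frac12$ to $g=\frac12-\frac1{4n}$ multiplies the probability of any completion by at most $(1+\frac1{2n})^n<2$. Hence $u_g(s^+)\ge1-4\kappa$. The first purse holds at least $1-\kappa$, and $(1-g)/g\ge1+1/n$. Since
$$(1+1/n)(1-\kappa)(1-4\kappa)\ \ge\ 1+\frac1n-10\kappa\ =\ 1+\frac1{2n},$$
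Lemma 3.3 applies with $\sigma=1/(2n)$.

**Case 2: No switch occurs.** By subadditivity, one of $\hat S(1/2)$ and its complement in $\hat S$ is winning. The two sets have the same distribution, so $u_{1/2}(s_0)\ge1/2$. Thus $W=fu$ is initially at least $1$.

Let $\beta f$ be the price offered to $j$, with $\beta=0$ if she is skipped. Then $\beta$ is within $2\zeta$ of $\max\{d,0\}(1+q/2)$. If $j$ is not selected, then $\beta f\le c_j$, and the new value $W'$ satisfies
$$W'+c_j\ \ge\ f(u-d)+\beta f\ \ge\ W+f\big(|d|q/2-2\zeta\big).$$
If $j$ is selected, then $d\ge-\zeta$. Using $(1+q/2)(1-q)\le1-q/2$, we get
$$W'=f(1-\beta)(u+d)=W+f\big(d-\beta(1-q)\big)\ \ge\ W+f\big(|d|q/2-4\zeta\big).$$
Summing over all steps and using $c(\hat S)\le1$ and $f\le 2$ gives
$$W_{\rm end}\ \ge\ \sum f|d|q/2\ -\ 8n\zeta. \tag{1}$$

Suppose the final set is not winning. Then $u$ falls from at least $1/2$ to $0$, so $\sum|d|\ge1/2$. Let $t$ be the first step at which the running sum of $|d|$ reaches $\kappa/6$. The payments before step $t$ total at most $2(\frac32\cdot\frac\kappa6+2n\zeta)\le\kappa$.

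In each of the first $t$ steps we thus have $f\ge2-\kappa$. No switch occurs, so $q\ge\kappa-\zeta\ge\kappa/2$ in these steps. Now (1) gives $W_{\rm end}\ge\kappa^2/24-\kappa^2/25>0$, which contradicts $u=0$. ∎

### 3.1 Erroneous Predictions

For monotone valuations we can also use a predicted set that is too expensive.

**Proposition 3.4.** *Let $v$ be monotone subadditive and let $k\ge4$ be a given integer. There is a posted-price mechanism, running in time polynomial in $n$, $k$ and $\log(1/\delta)$, that obtains value at least $v(\hat S)/(4k)$ with probability $1-\delta$ whenever $c(\hat S)\le(k/2-1)B$.*

*Proof.* Let $a=v(\hat S)/(4k)$. If some agent has $v(\{j\})\ge a$, offer her the whole budget. Otherwise run Mechanism 1 with $\mathcal F=\{A:v(A)\ge a\}$ and $g=1/k$. By Lemma 3.3 with $\sigma=1/2$, it suffices to show that $u=u_g(s_0)\ge1/2$.

A uniformly random partition of $\hat S$ into $k$ parts shows that $R=\hat S(1/k)$ has $\mathbb E[v(R)]\ge4a$. Scan $R$ in a fixed order and cut it into pieces, closing a piece as soon as its value reaches $a$. Every piece has value below $2a$. Given the closed pieces, another one is closed with probability at most $u$, by monotonicity. If $u<1$, the expected number of pieces is therefore at most $1/(1-u)$. Hence $4a\le2a/(1-u)$, and $u\ge1/2$. ∎

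**Corollary 3.5.** *For monotone subadditive valuations, $\varepsilon>0$ and $\tau\in(0,1)$, there is a polynomial-time mechanism that is $\frac{4+\varepsilon}{\tau}$-consistent and $\frac{2\lceil\sqrt n\rceil}{1-\tau}$-robust under every arrival order.*

*Proof.* With probability $\tau$, run Mechanism 2. Otherwise let $k=\lceil\sqrt n\rceil$, split $N$ into $k$ blocks of size at most $k$, and toss a fair coin. On heads, offer $1$ to the most valuable agent. On tails, offer $1/k$ to each agent of a random block.

Fewer than $k$ members of $S^*$ cost more than $1/k$, so their value is at most $k$ times the value on heads. The value of the other members is at most $k$ times the expected value on tails. ∎

## 4 Attaining the Ratio of 2 for a Known Order

Mechanism 2 loses a factor of $2$ through its second purse. When the order is known, an arbitrarily small slack in the budget can replace that purse.

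**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$. Let $v$ be monotone subadditive and let the arrival order be known. There is a posted-price mechanism that, whenever $c(\hat S)\le(1-\varepsilon)B$, obtains value at least $v(\hat S)/2$ with probability $1-\delta$. Its running time is polynomial in $n$ and $\log(1/\delta)$, with an exponent depending on $\varepsilon$.*

### 4.1 The Bidding Game

Let $\mathcal F=\{A:v(A)\ge v(\hat S)/2\}$. As the order is known, the states form a binary tree. Let $f$ be the remaining budget, and let $\gamma$ be $1-\varepsilon$ minus the prices refused so far. A refused price is below the agent's cost, so $\gamma>0$ throughout. Our *share* $\rho=f/(f+\gamma)$ is therefore always less than $1$.

An offer with *stake* $\Delta$ is the price $(f+\gamma)\Delta/(1+\Delta)$. A refusal changes the share to $\rho(1+\Delta)$. An acceptance changes it to $\rho(1+\Delta)-\Delta$, and the offer is affordable when this number is non-negative. For $a,b\in[0,1]$, write $\Delta(a,b)=\max\{b-a,0\}$ and
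$$H(a,b)=\frac b{1+\Delta(a,b)} .$$

**Lemma 4.2.** *Let $a,b,a',b',g\in[0,1]$ and $x\ge0$.*

1. *Suppose the share is $H(a,b)+x$. Make an offer with stake $b-a$ if $a<b$, and skip otherwise. This is affordable, and it leaves a share of at least $a+x$ at $s^+$ and at least $b+x$ at $s^-$.*
2. *$H(a,b)\le\max\{g,\ ga+(1-g)b\}$.*
3. *If $a'\le a+x$ and $b'\le b+x$, then $H(a',b')\le H(a,b)+x/(1+\Delta(a,b))$. In particular, $H$ is non-decreasing.*

*Proof.* Part 1 follows from the update rules.

For part 2, call the right-hand side $y$. If $a\ge b$, then $H(a,b)=b\le y$. If $a<b$, then $b\le y+g(b-a)\le y(1+b-a)$.

For part 3, call the right-hand side $y$ and assume $y<1$, as otherwise there is nothing to prove. If $a\ge b$, then $H(a',b')\le b'\le y$. If $a<b$, then $ya'+(1-y)b'\le b+x-y(b-a)=y$, and part 2 applies with $g=y$. ∎

Define $T(s)=0$ at winning leaves, $T(s)=1$ at the other leaves, and $T(s)=H(T(s^+),T(s^-))$ elsewhere. Since $v$ and $H$ are monotone, $\Delta(s):=T(s^-)-T(s^+)$ is non-negative. Moreover,
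$$T(s^-)=T(s)+T(s)\Delta(s),\qquad T(s^+)=T(s)-(1-T(s))\Delta(s). \tag{2}$$

**Lemma 4.3.** *$T(s_0)\le1/2$.*

*Proof.* Let $\bar s$ be the state obtained from $s$ by reversing every past decision. We show by backward induction that $T(s)+T(\bar s)\le1$. At leaves this follows from subadditivity. At other states, put $a=T(s^+)\le b=T(s^-)$. Then
$$T(\bar s)\le H(1-b,1-a)=1-H(a,b)=1-T(s).$$
Finally, $\bar s_0=s_0$. ∎

By Lemma 4.2(1), a share of $T(s)$ suffices to win from $s$. However, $T$ is defined by a recursion of depth up to $n$. We will approximate it from above by a recursion of constant depth.

### 4.2 Approximating the Game

The *$g$-walk* moves from $s$ to $s^+$ with probability $g$ and to $s^-$ otherwise. Call a function *tractable* if it can be evaluated in polynomial time once the samples are fixed. As in Section 2, conditional expectations of a bounded tractable function along the $g$-walk have tractable approximations with any inverse-polynomial error. We will nest such approximations a constant number of times, using fresh samples each time.

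**Lemma 4.4** (after Chen and Goldberg, 2018). *Let $Y$ be a tractable function from states to $[0,1]$, and let $k$ be a constant. For the $g$-walk from any state, there is a tractable stopping rule $\tau$ with $\mathbb E[Y(\tau)]\le\min_\sigma\mathbb E[Y(\sigma)]+3/k$, where $\sigma$ ranges over all stopping rules.*

*Proof.* Put $Y^1=Y$. Let $m_i$ be the minimum of $Y^i$ over the whole walk, and put $Y^{i+1}(s)=Y^i(s)-\mathbb E[m_i\mid s]$. A state determines the path leading to it, so the $Y^i$ are non-negative and non-increasing in $i$.

At the leaf, $Y^{i+1}=Y^i-m_i$. Hence $m_1+\dots+m_k\le1$, and so $m_k\le1/k$ on every path. For every stopping rule $\sigma$,
$$\mathbb E[Y(\sigma)]=\sum_{i<k}\mathbb E[m_i]+\mathbb E[Y^k(\sigma)].$$

Nested sampling gives a tractable approximation of $Y^k$ with error at most $1/k$, since each level at most doubles the earlier error before adding its own. Stop as soon as this approximation is at most $2/k$. This happens on every path, and $Y^k(\tau)\le3/k$. ∎

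Call a tractable function $r$ from states to $[0,1]$ *safe* if some polynomial-time pricing strategy ends with a winning set from every state $s$ at which the share lies in $[r(s),1)$. The function $r\equiv1$ is safe. Fix a constant $\eta\le\varepsilon/24$ such that $1/\eta$ is an integer.

**Lemma 4.5.** *If $r$ is safe and $r\le T+\lambda$ with $\lambda\ge6\eta$, then there is a safe $r'$ with $r'\le T+\lambda-\eta^2/2$.*

*Proof.* Let $Z=T$ at leaves and $Z(s)=H(r(s^+),r(s^-))$ elsewhere. By Lemma 4.2, $Z$ is safe, and
$$Z(s)\le T(s)+\frac{\lambda}{1+\Delta(s)}\quad\text{at inner states.} \tag{3}$$

For each $g\in\{\eta,2\eta,\dots,1\}$ and each starting state $s$, apply Lemma 4.4 to $Y=\max\{g,Z\}$ with error $\eta^2/4$, obtaining a rule $\tau$. For states $s'$ reached no later than $\tau$, let $M_{s,g}(s')=\mathbb E[Y(\tau)\mid s']$. With $\zeta=\eta^2/(4n+4)$, take a tractable $\tilde M_{s,g}\le1$ that lies between $M_{s,g}$ and $M_{s,g}+\zeta$. Define
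$$r'(s)=\min\Big\{1,\ \min_g\tilde M_{s,g}(s)+n\zeta\Big\}.$$

*Safety.* Suppose the share at $s$ lies in $[r'(s),1)$. Fix the minimizing $g$ and drop the subscripts. Until $\tau$ stops, price according to Lemma 4.2(1), taking for $a$ and $b$ the values of $\tilde M$ at the two children.

The function $M$ is at least $g$ and is a martingale along the $g$-walk. Parts 2 and 3 of Lemma 4.2 therefore give $H(a,b)\le M+\zeta\le\tilde M+\zeta$ at the current state. So the excess of the share over $\tilde M$ falls by at most $\zeta$ per step, whatever the agents do. This excess starts at $n\zeta$ or more. When $\tau$ stops, the share is thus at least $Y\ge Z$, and we continue with the strategy for $Z$.

*The bound.* Let $t=T(s)$. By the choice of $\tau$ and $\zeta$, it suffices to find $g$ and a stopping rule $\sigma$ with $\mathbb E[Y(\sigma)]\le t+\lambda-\eta^2$. We may assume that this bound is below $1$, since $r'\le1$. Then $t\le1-5\eta$, and we can choose $g\in[t+2\eta,\,t+3\eta]$.

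Let $\sigma$ be the first state that is a leaf, or has $\Delta>\eta$, or has $|T-t|>\eta$. By (2), each step before $\sigma$ changes $T$ by at most $\Delta\le\eta$ in absolute value. Its expected change is $-(g-T)\Delta\le-\eta\Delta$.

Let $\mathcal E$ be the event $|T(\sigma)-t|>\eta$. On $\mathcal E$, the values of $\Delta$ along the path add up to more than $\eta$. Hence
$$\mathbb E[T(\sigma)]\le t-\eta^2\Pr[\mathcal E].$$

We always have $T(\sigma)\ge t-2\eta$, so $g\le T(\sigma)+5\eta\le T(\sigma)+\lambda-\eta^2$. We also always have $Z(\sigma)\le T(\sigma)+\lambda$. Outside $\mathcal E$, the state $\sigma$ is a leaf or has $\Delta>\eta$, and then (3) gives $Z(\sigma)\le T(\sigma)+\lambda-\eta^2$. Altogether,
$$\mathbb E[Y(\sigma)]\ \le\ t-\eta^2\Pr[\mathcal E]+\lambda-\eta^2(1-\Pr[\mathcal E])\ =\ t+\lambda-\eta^2. \qquad ∎$$

*Proof of Theorem 4.1.* Start from $r\equiv1$ and $\lambda=1$, and apply Lemma 4.5 until $\lambda<6\eta$. This takes at most $2/\eta^2$ applications. By Lemma 4.3, the resulting safe function has $r(s_0)\le\frac12+\frac\varepsilon4\le\frac1{2-\varepsilon}$. The last quantity is the initial share. ∎

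## 5 Large Markets

We return to an unknown order and allow $c(\hat S)=B$. Call an instance *$\mu$-large* if every $j\in\hat S$ either has $c_j\le\mu B$, or has marginal value at most $\mu\,v(\hat S)$ with respect to every subset of $\hat S$.

Normalize $v(\hat S)=1$ and fix $\varepsilon\le1/10$. Put
$$g_0=1-1/e,\qquad g=(1-2\varepsilon)g_0,\qquad \mu=\varepsilon^6/48,\qquad \Phi(A,U)=\mathbb E[v(A\cup U(g))].$$

> **Mechanism 3.** Set $P=0$ and $\Psi=\varepsilon^2$.
>
> For each arriving agent $j$, estimate $\Delta=\Phi(s^+)-\Phi(s^-)$ by $\tilde\Delta\ge0$, with error at most $\zeta=\varepsilon^5/(2n)$.
> 1. *(Big step.)* If $\tilde\Delta>\varepsilon^5$, offer $\mu$.
> 2. *(Small step.)* Otherwise let $x=\tilde\Delta/\varepsilon^2$, $\Psi^-=\Psi e^{gx}$, $\Psi^+=\Psi e^{-(1-g)x}$ and $w=\Psi^--\Psi^+$. With probability $\varepsilon$, skip $j$. With the remaining probability, offer $p=w(1-e^{-\xi})$, where $\xi$ is uniform on $[0,1]$. If $j$ is hired, add $p$ to $P$ and set $\Psi=\Psi^+$. If not, set $\Psi=\Psi^-$.
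> 3. If $P+\Psi>1-\varepsilon/2$, halt.

**Theorem 5.1.** *Let $v$ be any monotone valuation, let the instance be $\mu$-large, and let $c(\hat S)\le B$. For every order, with probability $1-O(\varepsilon)$ Mechanism 3 obtains value at least $\mathbb E[v(\hat S(g))]-\varepsilon\,v(\hat S)$.*

For XOS valuations, an additive function that attains $v(\hat S)$ shows that $\mathbb E[v(\hat S(g))]\ge g\,v(\hat S)$. For monotone subadditive valuations, $g\ge1/2$ gives $\mathbb E[v(\hat S(g))]\ge v(\hat S)/2$. We obtain the following.

**Corollary 5.2.** *On $\mu$-large instances, Mechanism 3 is $(\frac e{e-1}+O(\varepsilon))$-consistent for XOS valuations and $(2+O(\varepsilon))$-consistent for monotone subadditive valuations.*

*Proof of Theorem 5.1.* Let $X\in\{0,1\}$ indicate whether the current agent is hired. Each step changes $\Phi$ by $(X-g)\Delta$.

*Budget and value.* In a small step we have $x\le\varepsilon^3$, and so $w\le2\varepsilon^3$. The step changes $P+\Psi$ by
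$$Y=(\Psi^--\Psi)-(w-p)X\ \in[-w,w].$$
Hence $P+\Psi\le1-\varepsilon/4$ at all times. The sum of $(g-X)\tilde\Delta$ over the small steps so far equals $\varepsilon^2\ln(\Psi/\varepsilon^2)\le2\varepsilon^2\ln(1/\varepsilon)$. Adding the estimation error $n\zeta$, we see that small steps lower $\Phi$ by at most $\varepsilon$ in total.

In a big step, $\Delta\ge\varepsilon^5/2>\mu$. The agent therefore has $c_j\le\mu$ and accepts, which raises $\Phi$ by at least $\varepsilon^5/6$. Since $0\le\Phi\le1$, there are at most $12/\varepsilon^5$ big steps, and they cost at most $\varepsilon/4$ in total.

Thus every offer is affordable. If the mechanism does not halt early, its final value is at least $\Phi(s_0)-\varepsilon$.

*Halting is unlikely.* Consider a small step with $x>0$, conditioned on the past. We have
$$\frac{\Psi^--\Psi}{w}=\frac{1-e^{-gx}}{1-e^{-x}}\le\frac g{1-x/2}\le(1-\varepsilon)g_0 .$$
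Integrating over $\xi$ gives $\mathbb E[(w-p)X]=(1-\varepsilon)\max\{g_0w-c_j,0\}$. Therefore $\mathbb E[Y]\le(1-\varepsilon)c_j$.

If $c_j<w/4$, then $j$ is hired at a price of at least $w/4$ with probability at least $(1-\varepsilon)(1+\ln\frac34)>\frac13$. So in all cases $w\le4c_j+12\,\mathbb E[pX]$. Summing over the steps gives $\mathbb E[\sum w]\le16$.

The martingale with increments $Y-\mathbb E[Y]$ thus has second moment at most $\mathbb E[\sum w^2]\le32\varepsilon^3$. For the mechanism to halt, this martingale must exceed $(1-\varepsilon/2)-\varepsilon^2-(1-\varepsilon)\ge0.4\,\varepsilon$. By Kolmogorov's inequality, this has probability at most $200\,\varepsilon$. We take $\delta=\varepsilon$ for the sampling. ∎

## 6 Short Predictions

A predicted set may take $n$ bits to describe. We now allow an arbitrary prediction of $b$ bits. The designer specifies which string is correct for each instance, and consistency is the ratio achieved when that string is supplied.

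**Theorem 6.1.** *There is a constant $K$ such that, for $K\log n\le b\le n$ and monotone subadditive valuations, some $b$-bit prediction admits a polynomial-time $O(\sqrt{n/b})$-consistent mechanism under every arrival order.*

*Proof.* It suffices to use $O(b)$ bits when $b\ge\log n$. Let $r=2^\ell$ satisfy $\sqrt{n/b}\le r<2\sqrt{n/b}$. For $0\le i\le\ell$, put
$$h_i=r/2^i,\qquad m_i=\lceil b/2^i\rceil,\qquad k_i=m_ih_i .$$
Then $k_i/4\le k_{i+1}\le k_i$ and $n\le8^im_ih_i^2$. We split $S^*$ by cost and cover each class by a few *candidate* sets. The prediction will describe one candidate.

*Costs at most $1/k_0$.* Split $N$ into $r$ intervals of at most $k_0=rb$ agents. Each interval is a candidate, with price $1/k_0$.

*Costs in $(1/k_i,\,1/k_{i+1}]$, for $0\le i<\ell$.* This class has fewer than $k_i$ members. Cut $N$ into *cells* of $h_i$ consecutive agents. Cut the cells into at most $h_i$ *windows* of at most $\lceil n/h_i^2\rceil\le8^im_i$ cells each. Within each window, arrange the cells that meet the class into groups of $m_i$ cells, with at most one smaller group. There are at most $k_i/m_i+h_i=2h_i$ groups in total.

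Each group contains at most $k_i\le4k_{i+1}$ agents. Split it into four candidates of size at most $k_{i+1}$, each with price $1/k_{i+1}$. A candidate is specified by $O(\log n)$ bits and a choice of at most $m_i$ out of $8^im_i$ cells. This takes $O(\log n+(i+1)m_i)=O(b)$ bits.

*Costs above $1/k_\ell$.* This class has fewer than $m_\ell$ members, and $n\le8^\ell m_\ell$. It can therefore be described exactly with $O((\ell+1)m_\ell)=O(b)$ bits. The class itself is the last candidate.

For a candidate of the first two kinds, the mechanism offers the stated price to all its members. This is budget-feasible and hires every member of the candidate that belongs to the corresponding class. For the last candidate it runs Mechanism 2, which obtains at least a fifth of the value of the class.

Let $V$ be the largest expected value obtained from any candidate. By monotonicity and subadditivity,
$$v(S^*)\le\Big(r+\sum_{i<\ell}8h_i+5\Big)V\le22\,r\,V .$$
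The correct prediction is a candidate that attains $V$. ∎

## 7 Impossibility Results

The first bound matches Theorem 6.1. It does not use incentives or online arrivals.

**Theorem 7.1.** *Consider a randomized algorithm that knows the costs and the optimal value, receives a $b$-bit prediction, makes at most $Q$ value queries, and returns an affordable set. On XOS valuations its consistency is $\Omega\big(\sqrt{n/(b+\log Q+\log n)}\big)$.*

*Proof.* Let $t=b+\log_2(Q+1)+\log_2n$ and $k=\lfloor\sqrt{nt}\rfloor$. We may assume that $6t\le k\le n$, since the claim is trivial otherwise. All costs are $1$, and $B=k$. For a uniformly random set $R$ of size $k$ and non-empty $S$, define
$$v_0(S)=\max\{6k|S|/n,\ 6t\},\qquad v_R(S)=\max\{|S\cap R|,\ v_0(S)\}.$$
The valuation $v_R$ is XOS, and its optimal value is $k$ for every $R$. For a fixed non-empty $S$, the number $v_0(S)$ is at least $6\,\mathbb E|S\cap R|$. The Chernoff bound for sampling without replacement thus gives $\Pr[v_R(S)\ne v_0(S)]\le2^{-6t}$.

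Fix the random bits, and run the algorithm against $v_0$ with each of the $2^b$ predictions. The queries and outputs of these runs form at most $2^b(Q+1)\le2^t$ sets, none of which depends on $R$. With probability at least $1-1/n$, the valuations $v_R$ and $v_0$ agree on all of them.

In that event, whichever prediction is supplied, the run on $v_R$ returns a set $S$ with $|S|\le k$ and value $v_0(S)\le6t$. The expected fraction of the optimum is therefore at most $6t/k+1/n=O(\sqrt{t/n})$. ∎

Taking $b=0$ shows that a predicted optimal value cannot give polynomial-time consistency $o(\sqrt{n/\log n})$. It also shows that, for constant $\tau$, the robustness in Corollary 3.5 is optimal up to a factor $O(\sqrt{\log n})$.

Next we show that the constants in Sections 4 and 5 cannot be improved. Part 1 extends the lower bound of $2$ of Amanatidis et al. (2025) to large markets with slack, for subadditive valuations. Part 2 is the bound of Anari et al. (2014), which survives a predicted set.

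**Theorem 7.2.** *Let $\mu>0$. On $\mu$-large instances with an optimal predicted set, no universally truthful, individually rational and budget-feasible mechanism, even offline and computationally unbounded, guarantees more than the following fractions of $v(\hat S)$.*

1. *For any $\theta\in(0,1/4]$, a fraction $1/2+16\theta$ for monotone subadditive valuations, even if $c(\hat S)\le(1-\theta)B$.*
2. *A fraction $1-1/e$ for additive valuations.*

*Proof.* We use independent random costs, the prediction $\hat S=N$, and $n\to\infty$. In both parts the prediction will be optimal with probability $1-o(1)$, so it suffices to bound the expected value of a deterministic mechanism. By Myerson (1981), such a mechanism sets for each agent $j$ a threshold $z_j$ that depends only on the other costs. It hires her if $c_j<z_j$, rejects her if $c_j>z_j$, and pays her $z_j$ if she is hired.

*Part 1.* Let $v(S)=\varphi(|S|/n)$, where $\varphi$ interpolates linearly between the points $(0,0)$, $(\theta,\frac12)$, $(1-\theta,\frac12)$ and $(1,1)$. This valuation is subadditive. Indeed, if one of two sets has size at most $\theta n$, we use that $\varphi$ has slope at most $1/(2\theta)$. Otherwise their values sum to at least $1$.

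Let the costs be uniform on $[0,1]$, and let $B=(\frac12+2\theta)n$. With probability $1-o(1)$ we have $|c(N)-n/2|\le\theta n$, and hence $c(N)\le(1-\theta)B$.

Suppose that this holds and that the value exceeds $1/2$. Then at least $(1-\theta)n$ agents are hired, and their total cost is at least $(\frac12-2\theta)n$. Their surpluses $z_j-c_j$ sum to at most $4\theta n$. So at least $n/2$ agents have $0\le z_j-c_j\le16\theta$.

Each agent has this property with probability at most $16\theta$. By Markov's inequality, the value exceeds $1/2$ with probability at most $32\theta+o(1)$.

*Part 2.* Let $v(S)=|S|$. Let the costs have distribution function $G(z)=1/(e(1-z))$ on $[0,1-1/e]$, whose mean is $1-2/e$. With $B=(1-2/e)n+n^{2/3}$, the set $N$ is affordable with probability $1-o(1)$.

Every threshold $z\ge0$ satisfies $(1-z)\Pr[c_j\le z]\le1/e$. The expected number of hires thus exceeds the expected payment by at most $n/e$. It is therefore at most $(1-1/e)n+o(n)$. ∎

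## 8 Conclusions

Predictions do give constant-factor online budget-feasible mechanisms for subadditive valuations, in polynomial time and with value queries alone. The optimal set suffices, while the optimal value does not, and for monotone valuations the tradeoff between the length of the prediction and the consistency is $\Theta(\sqrt{n/b})$.

Two questions remain. First, for arbitrary markets without slack, or with an unknown order, we only know that the best polynomial-time consistency lies between $2$ and $4$. Second, our mechanisms query the valuation on predicted agents before they arrive. We do not know whether constant consistency is possible in random order when queries are restricted to the agents already seen.
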